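# Minimax Estimation of the Sample Distribution of Noisy Hölder Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of recovering the distribution of the values of a signal from $n$ noisy samples, taken at independent uniform points of the $m$-dimensional cube, is considered. We determine the minimax risk in the Wasserstein-1 distance, up to constant factors, for every known Hölder smoothness $\beta$ and every $m$. The noise is i.i.d., centered and of finite variance. Its density is known, positive and has regular tails, and its Fourier transform decays either with an exact order $\alpha>3/2$ or faster than every power ($\alpha=\infty$). There are four regimes. For $\beta<m/(2\alpha-2)$, the optimal rate is polynomially faster than both the deconvolution rate and the regression rate. For the remaining $\beta<m$, it improves on the regression rate by a power of $\log n$. At the Morse–Sard threshold $\beta=m\ge2$, it is $n^{-1/3}(\log\log n)^{-2/3}$. In all other cases the distribution is as hard to estimate as the signal. The optimal estimators are explicit, and in the last three regimes they do not use the noise density. We apply the result to radiometric calibration under an unknown measure-preserving deformation.

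**Index Terms**

Sample distribution, minimax rates, deconvolution, nonparametric regression, Wasserstein distance, Morse–Sard theorem.

## I. Introduction

Let $U=[0,1]^m$ and let $\lambda$ be Lebesgue measure. The distribution of the values of a measurable function $g:U\to[-1,1]$ is
$$[Tg](t)=\lambda\{x\in U: g(x)\le t\}.$$
Kovalsky, Cohen and Francos [1] studied what remains of this notion when $g$ is corrupted by i.i.d. noise with density $f$. For Riemann integrable $g$ with Jordan measurable sub-level sets, they proved that the empirical distribution of samples taken along a uniformly distributed sequence converges almost surely to $Tg*f$. Their theorem gives no rate, and it leaves the recovery of $Tg$ to a deconvolution step.

### A. Signal Registration

The reason for recovering $Tg$ is that it ignores geometry. Suppose that $g=Q\circ s\circ\mathcal A$, where $s$ is a known template, $Q$ is an unknown increasing map of amplitudes, and $\mathcal A$ is an unknown affine change of coordinates. Then $Tg$ does not depend on $\mathcal A$, and $Q$ is found by matching the quantiles of $g$ with those of $s$. This is how [1] separates the two unknowns. The error of the resulting calibration is exactly the Wasserstein error of the estimate of $Tg$ (see Section V).

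### B. Noisy Observations

We observe
$$(X_i,Y_i),\qquad Y_i=g(X_i)+\eta_i,\qquad i=1,\dots,n. \tag{1}$$
The $X_i$ are independent and uniform on $U$, so they almost surely form a uniformly distributed sequence. The $\eta_i$ are i.i.d. and independent of the $X_i$.

For $\beta>0$ put $\ell=\lceil\beta\rceil-1$. Let $\Sigma(\beta)$ be the set of functions whose partial derivatives of orders $0,\dots,\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $1$. The loss and the minimax risk are
$$\|F-G\|=\int_{-1}^1|F(t)-G(t)|\,dt,\qquad R_n=\inf_{\hat F}\sup_{g\in\Sigma(\beta)}\mathbb E\|\hat F-Tg\|.$$
For distributions on $[-1,1]$, this loss is the Wasserstein-1 distance. Clipping $\hat F$ to $[0,1]$ and rearranging it increasingly does not increase the loss, so every estimator can be turned into a distribution function.

Two approaches are standard. The first, proposed in [1], discards the positions $X_i$ and deconvolves. If the Fourier transform of $f$ decays like $|\xi|^{-\alpha}$ with $\alpha>1/2$, the Wasserstein deconvolution rate is $n^{-1/(2\alpha+1)}$ [2], [3]. For Gaussian noise and a bounded signal, the rate from unordered samples is only $\log\log n/\log n$ [4], [5].

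The second approach estimates $g$ and applies $T$ to the estimate. It attains the regression rate [6], [7]
$$A_n=n^{-\beta/(2\beta+m)}.$$
The first approach makes no use of the smoothness of the signal, and the second makes no use of the shape of the noise.

> *How accurately can $Tg$ be recovered when both are used?*

We answer this for the noise densities of Definition 1: positive, centered, of finite variance, with regular tails, and of order $\alpha\in(3/2,\infty]$. They include the Laplace density ($\alpha=2$) and the Gaussian density ($\alpha=\infty$). Put $\beta_*=m/(2\alpha-2)$, so that $0\le\beta_*<m$. Theorem 1 states that $R_n\asymp\rho_n$, where
$$
\rho_n=\begin{cases}
(A_n/n)^{1/(2\alpha+1)}, & \beta<\beta_*,\\[2pt]
A_n\,(\log n)^{-(\beta+m)/(2\beta+m)}, & \beta_*\le\beta<m,\\[2pt]
n^{-1/3}(\log\log n)^{-2/3}, & \beta=m\ge2,\\[2pt]
A_n, & \beta>m\ \text{ or }\ \beta=m=1.
\end{cases}\tag{2}
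$$

The first line is the deconvolution rate for a sample of size $n/A_n$. Positions locate each value to within $A_n$, so only a fraction $A_n$ of the samples has to be deconvolved at a typical level. For a Lipschitz volume ($m=3$, $\beta=1$) in Laplace noise, both standard rates are $n^{-1/5}$, whereas $R_n\asymp n^{-6/25}$.

The other three lines are governed by the number of separate places at which a function must take the same value. At the resolution of the problem, this number is a power of $n$ when $\beta<m$ and a power of $\log n$ when $\beta=m\ge2$. Otherwise it can be bounded. The gain over $A_n$ is a power of the logarithm of this number.

The same target has been studied for treatment effects, with limit theorems under regularity conditions [8], [9]. The closest minimax work concerns single non-smooth functionals in Gaussian noise, chiefly the $L_r$ norm [10]–[12]. From there we take two ideas: unbiased estimation of a trigonometric or polynomial approximation, and lower bounds from priors with matching moments. Localizing before estimating a sorted distribution appears for discrete laws in [13], and bandwidths chosen by a pilot estimate go back at least to [14]. Our geometric lemmas belong to the circle of ideas around the Morse–Sard theorem [15]–[17]. We know of no earlier determination of $R_n$ in the first three regimes.

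Section II contains the deterministic geometry, and Section III the probabilistic tools. Section IV constructs the estimators and proves the matching lower bounds. Section V returns to registration.

## II. The level sets of a deterministic function

Throughout, $c,C>0$ denote constants that depend only on $m$, $\beta$ and the noise. A number is *dyadic* if it equals $2^{-a}$ for an integer $a\ge1$.

Let $\Pi_j$ be the orthogonal projection in $L^2(U)$ onto the functions that are polynomials of degree at most $\ell$ on each cube of the grid of side $2^{-j}$. Its kernel $K_j(x,x')$ vanishes unless $x$ and $x'$ lie in the same cube, and
$$|K_j|\le C2^{jm},\qquad \|g-\Pi_jg\|_\infty\le C2^{-j\beta}\quad\text{for } g\in\Sigma(\beta).\tag{3}$$

### A. On the number of cells that share a level

Fix a dyadic $h$, put $B=h^\beta$, and call the cubes $I$ of the grid of side $h$ *cells*. Define
$$v_I(t)=\lambda\{x\in I:|g(x)-t|\le B\},\qquad V(g,h)=\int_{\mathbb R}\Big(\sum_I v_I(t)^2\Big)^{1/2}dt .$$
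Always $V\le2B$, and $V$ is much smaller when most levels are shared by many cells.

*Lemma 1:* Let $g\in\Sigma(\beta)$.

(i) If $\beta<m$, then $V(g,h)\le CBh^{(m-\beta)/2}$.

(ii) If $\beta=m\ge2$, then $V(g,h)\le CB(\log(1/h))^{-c}$.

*Proof:* For a union of cells $E$, define $V(E)$ by summing only over $I\subseteq E$. This quantity is subadditive in $E$. Since $\int v_I\,dt=2B\lambda(I)$, we have
$$V(E)\le2B\lambda(E),\qquad V(E)\le\big(2B\,\lambda(E)\,\bar v\,|S|\big)^{1/2}.\tag{4}$$
Here $\bar v$ bounds every $v_I$ with $I\subseteq E$, and $|S|$ is the measure of the $B$-neighborhood of $g(E)$. The second inequality is Cauchy–Schwarz. Taking $E=U$, $\bar v=h^m$ and $|S|\le4$ proves (i).

For (ii), write $h=2^{-a}$; we may assume that $a$ is large. We first find a scale at which $\nabla g$ is unusually close to a polynomial. Each $u=\partial_ig$ is bounded in $W^{m-1,2}(U)$, and
$$\sum_{j\ge0}2^{2j(m-1)}\|u-\Pi_ju\|_2^2\le C.\tag{5}$$
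This is a form of Dorronsoro's estimate [18]. To see it, extend $u$ to $\mathbb R^m$ and split it at frequency $2^j$. The Bramble–Hilbert lemma, applied to the low frequencies, gives
$$\|u-\Pi_ju\|_2^2\le C\int\min\{1,(2^{-j}|\xi|)^{2m}\}\,|u^*(\xi)|^2d\xi,$$
where $u^*$ denotes the Fourier transform. Summing over $j$ with the weights in (5) gives (5).

Hence there is $j\le a/2$ such that, with $H=2^{-j}$,
$$\sum_i\|\partial_ig-\Pi_j\partial_ig\|_2^2\le CH^{2m-2}/a.$$
Discard the grid cubes of side $H$ on which the mean square of some $\partial_ig-\Pi_j\partial_ig$ exceeds $H^{2m-2}a^{-1/2}$. Their total measure is at most $Ca^{-1/2}$, so by (4) they contribute at most $CBa^{-1/2}$.

Let $W$ be a remaining cube, and let $p_i$ be the polynomial equal to $\Pi_j\partial_ig$ on $W$. When rescaled to the unit cube, $H^{1-m}(\partial_ig-p_i)$ has a bounded Lipschitz constant. This follows by subtracting from $\partial_i g$ its Taylor polynomial of degree $m-2$, which $\Pi_j$ preserves. The rescaled function has squared $L^2$ norm at most $a^{-1/2}$, and therefore
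$$\sup_W|\partial_ig-p_i|\le\epsilon^2H^{m-1},\qquad \epsilon^2=Ca^{-1/(2m+4)}.$$
The ratio $h/H\le2^{-a/2}$ is smaller than any fixed power of $\epsilon$. Put $G=\max_i\sup_W|p_i|$.

Suppose first that $G\le\epsilon H^{m-1}$. Then $|S|\le C\epsilon H^m$ for $E=W$. With $\bar v=h^m=B$, (4) gives $V(W)\le C\epsilon^{1/2}BH^m$.

Suppose next that $G>\epsilon H^{m-1}$, and let $p_i$ attain the maximum. Its oscillation on a cell is at most $CGh/H\le\epsilon G$. Thus the cells that meet $\{|p_i|\le2\epsilon G\}$ lie in $\{|p_i|\le3\epsilon G\}$. The Remez inequality [19] states that
$$\sup_W|p|\le\big(4m\lambda(W)/\lambda(E)\big)^{d}\sup_E|p|$$
for polynomials $p$ of degree at most $d$ and measurable $E\subseteq W$. So these cells have total measure at most $C\epsilon^{1/(m-1)}H^m$, and they contribute at most $C\epsilon^{1/(m-1)}BH^m$.

On every other cell of $W$ we have $|\partial_ig|\ge\epsilon G$. Integrating along the $i$th coordinate gives $v_I\le2Bh^{m-1}/(\epsilon G)$. Also $|S|\le CGH$. By (4), these cells contribute at most
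$$CBH^m\big((h/H)^{m-1}/\epsilon\big)^{1/2}\le C\epsilon BH^m.$$
Summing over $W$ proves (ii). ■

### B. Functions with many plateaus

The next lemma goes in the opposite direction. It is a finite version of Whitney's construction [15].

*Lemma 2:* For every dyadic $H=2^{-a}$, there are $g_0\in\frac12\Sigma(\beta)$ and disjoint cubes $P\subset U$ of side $H/2$, of total measure at least $4^{-m}$, with the following property. The function $g_0$ equals a constant $v_P$ on each $P$, and these constants differ pairwise by at least
$$\gamma=\begin{cases}cH^m,&\beta<m,\\ cH^ma^{-m-1},&\beta=m\ge2,\\ cH^\beta,&\beta>m\ \text{ or }\ \beta=m=1.\end{cases}$$

*Proof:* For $\beta=m=1$, take a function with $g_0(0)=0$ that is constant on the middle half of each grid interval and has slope $1/2$ elsewhere.

In the other cases, choose $\epsilon_1,\dots,\epsilon_a>0$ with sum at most $1/16$. Let $d_j$ be the binary digit $\lfloor2^jx\rfloor\bmod2$, mollified at radius $\epsilon_j2^{-j}$. Put
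$$G(x)=\sum_{j=1}^a\sum_{i=1}^m2^{-(j-1)m-i}\,d_j(x_i).$$
Its Hölder norm is at most $C\sum_j2^{j(\beta-m)}\epsilon_j^{-\beta}$.

Call a grid interval of length $H$ *good* if, for every $j\le a$, its middle half stays farther than $\epsilon_j2^{-j}$ from $2^{-j}\mathbb Z$. If this fails for some $j$, then $\epsilon_j2^{-j}\ge H/4$, and the whole interval lies within $4\epsilon_j2^{-j}$ of $2^{-j}\mathbb Z$. So the intervals that are not good have total length at most $8\sum\epsilon_j\le1/2$.

Let the cubes $P$ be the products of middle halves of good intervals. On them $G$ interlaces the digits of the coordinates, so its values are distinct integer multiples of $H^m$.

For $\beta<m$, $\beta=m$ and $\beta>m$, take respectively
$$\epsilon_j=\frac1{32j^2},\qquad \epsilon_j=\frac1{16a},\qquad \epsilon_j=\frac1{32(a+1-j)^2}.$$
The Hölder norm of $G$ is then at most $C$, $Ca^{m+1}$ and $CH^{m-\beta}$, respectively. Dividing $G$ by twice this bound gives $g_0$. ■

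## III. Random sampling of the noise field

### A. The noise

*Definition 1:* Let $3/2<\alpha\le\infty$. A continuous, everywhere positive density $f$ with mean zero and finite variance is *regular of order $\alpha$* if the following two conditions hold.

(i) If $\alpha<\infty$, then $c(1+|\xi|)^{-\alpha}\le|f^*(\xi)|\le C(1+|\xi|)^{-\alpha}$ for all $\xi$. If $\alpha=\infty$, the upper bound holds for every finite exponent.

(ii) For some $y_0$, the density is smooth on $\{|y|>y_0\}$, and for every $l\ge0$,
$$\int_{|y|>y_0+1}\ \sup_{|u|\le1}\frac{|f^{(l)}(y-u)|^2}{f(y)}\,dy<\infty.$$

The density with $f^*(\xi)=(1+\xi^2)^{-\alpha/2}$ is regular of order $\alpha$. Gaussian and logistic densities, and Student densities of finite variance, are regular of order $\infty$. The restriction $\alpha>3/2$ makes the Fisher information finite.

Write $\|q\|_f^2=\int|q|^2/f$, and let
$$r=\alpha-\tfrac12>1.$$
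When $\alpha=\infty$, any finite exponent greater than $3/2$ may be used as $\alpha$ in Lemma 3 and Proposition 3.

*Lemma 3:* Let $f$ be regular of order $\alpha$ and let $0<\tau\le1/6$. There is a smooth function $f_\tau$ such that, for $|u|\le1$ and $0\le l\le r+1$,
$$\|(f-f_\tau)(\cdot-u)\|_f\le C\tau^r,\qquad
\|f_\tau^{(l)}(\cdot-u)\|_f\le\begin{cases}C,&l<r,\\ C\log(1/\tau),&l=r,\\ C\tau^{r-l},&l>r.\end{cases}$$

*Proof:* Let $S_\tau f$ have Fourier transform $f^*\mathbf 1_{\{|\xi|\le1/\tau\}}$. Take $\zeta\in C_c^\infty$ equal to $1$ on $[-y_0-2,y_0+2]$, and put $f_\tau=\zeta S_\tau f+(1-\zeta)f$.

The derivatives of $(1-\zeta)f$ are controlled by condition (ii). The functions $\zeta S_\tau f$ and $f-f_\tau=\zeta(f-S_\tau f)$ are supported in a fixed compact set. For their translates, $\|\cdot\|_f$ is therefore dominated by the $L^2$ norm. The claims follow from Leibniz's rule, Plancherel's identity and the upper bound in (i). ■

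### B. Poisson sampling

Let $\bar R_n$ be the minimax risk when the number of samples is Poisson with mean $n$. We may restrict attention to estimators with loss at most $2$. Discarding surplus samples then gives
$$R_n\le\bar R_{n/2}+Ce^{-cn},\qquad \bar R_{2n}\le R_n+Ce^{-cn}.\tag{6}$$
It thus suffices to work with Poisson samples, and we do so in Section IV. The data in disjoint cells are then independent.

For a Poisson process $\{Z_i\}$ with finite intensity measure $\mu$ and a complex $u\in L^2(\mu)$, conditioning on the number of points gives the standard identities [20]
$$\mathbb E\prod_i(1+u(Z_i))=e^{\int u\,d\mu},\qquad \mathbb E\Big|\prod_i(1+u(Z_i))\Big|^2=\big|e^{\int u\,d\mu}\big|^2e^{\|u\|_\mu^2},\tag{7}$$
where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Put
$$L(u)=e^{-\int u\,d\mu}\prod_i(1+u(Z_i)).$$
For real $u>-1$, this is the likelihood ratio of the intensity $(1+u)\mu$ with respect to $\mu$. We write $\|\cdot\|_{\mathbb P}$ for the $L^2$ norm of a random variable.

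*Lemma 4:* We have $\|L(u)\|_{\mathbb P}=e^{\|u\|_\mu^2/2}$. If $\|u\|_\mu,\|u'\|_\mu\le\Gamma$, then
$$\|L(u)-L(u')\|_{\mathbb P}\le e^{\Gamma^2+1}\|u-u'\|_\mu.$$

*Proof:* The first claim is (7). For the second, put $d=u'-u$. The function $z\mapsto L(u+zd)$ is entire. Cauchy's estimate on circles of radius $1/\|d\|_\mu$ bounds the norm of its derivative on $[0,1]$ by $\|d\|_\mu e^{(\Gamma+1)^2/2}$. ■

## IV. Optimal estimation in the additive model

### A. Deconvolution guided by a pilot estimate

The first estimator is a kernel deconvolution estimator whose bandwidth varies from sample to sample. At level $t$, a sample is deconvolved finely only if a pilot $\tilde g$ places its value near $t$.

Let $\psi$ be a smooth probability density supported in $[-1,1]$, with distribution function $\Psi$. Let $\zeta\in C_c^\infty$ equal $1$ on $[-2,2]$. For $0<b\le2$, define
$$\chi_b(u)=\Psi(u/b)\,\zeta(u),\qquad D_b^*=\chi_b^*/f^*.$$
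Given $0<2\delta\le A\le1$, put, for $|t|\le1$,
$$b(x,t)=\delta\Big(1+\frac{|\tilde g(x)-t|}{A}\Big),\qquad \hat F(t)=\frac1n\sum_iD_{b(X_i,t)}(t-Y_i).\tag{8}$$

*Proposition 1:* Suppose that $f$ is bounded and $|f^*(\xi)|\ge c(1+|\xi|)^{-\alpha}$ for some finite $\alpha>1$. Let $g,\tilde g:U\to[-1,1]$ be any fixed measurable functions. Then (8) satisfies
$$\mathbb E\|\hat F-Tg\|\le4\delta\Big(1+\frac{\|\tilde g-g\|_1}{A}\Big)+C\Big(\frac{A\,\delta^{1-2\alpha}}n\Big)^{1/2}.$$

*Proof:* We have $\chi_b'(u)=b^{-1}\psi(u/b)+\zeta'(u)\mathbf 1_{\{u>0\}}$, and the second term is a fixed smooth function. Hence, for every $l$,
$$|\chi_b^*(\xi)|\le C_l(1+|\xi|)^{-1}(1+b|\xi|)^{-l}.$$
It follows that $D_b$ is well defined, that $D_b*f=\chi_b$, and that $\|D_b\|_2^2\le Cb^{1-2\alpha}$.

Since $|t-g(x)|\le2$,
$$\mathbb E\hat F(t)=\int_U\Psi\big((t-g(x))/b(x,t)\big)\,dx.$$
The integrand differs from $\mathbf 1_{\{g(x)\le t\}}$ only if $|t-g(x)|\le b(x,t)$. By the triangle inequality and $\delta\le A/2$, this forces
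$$|t-g(x)|\le2\delta\big(1+|\tilde g(x)-g(x)|/A\big).$$
Integrating first in $t$ and then in $x$ bounds the bias by the first term of the claim.

For the variance,
$$\int_{-1}^1\operatorname{Var}\hat F(t)\,dt\le\frac{C\|f\|_\infty}n\int_U\int_{-1}^1b(x,t)^{1-2\alpha}\,dt\,dx\le\frac{CA\,\delta^{1-2\alpha}}n,$$
because $2\alpha-1>1$. Cauchy–Schwarz gives the second term. ■

No smoothness of $g$ is used here. Any independent pilot with expected $L^1$ error $O(A)$ can be inserted.

### B. Estimation without the noise density

The second estimator is built from estimates of $e^{\mathrm i\xi g(x)}$. The fine scales of $g$ are too noisy to be exponentiated directly. We damp them by powers of a complex parameter $z$, and then extrapolate in $z$.

Fix an integer $1\le k\le n/2$. Let $h=2^{-a}$ satisfy $h\le(k/n)^{1/(2\beta+m)}<2h$. Put $B=h^\beta$ and $\omega=\kappa k/B$, where $\kappa\in(0,1]$ is a small constant chosen below. Note that $nh^mB^2\asymp k$. Define
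$$\mathcal K_z=K_a+\sum_{j\ge1}z^j(K_{a+j}-K_{a+j-1}),\qquad g_z=\Pi_ag+\sum_{j\ge1}z^j(\Pi_{a+j}-\Pi_{a+j-1})g.$$
With $z_0=2^{-m-1}$ and $z_1=2^{\beta/2}$, (3) gives
$$|\mathcal K_z|\le Ch^{-m}\ \ (|z|\le z_0),\qquad \|g_z-g\|_\infty\le CB\ \ (|z|\le z_1),\qquad g_1=g.\tag{9}$$
Both series are analytic in a neighborhood of the indicated discs.

Let $E_x(\xi)$ be the Taylor polynomial of degree $k$ at $z=0$ of
$$E_x(\xi,z)=\prod_i\Big(1+\frac{\mathrm i\xi}n\,\mathcal K_z(x,X_i)\,Y_i\Big),$$
evaluated at $z=1$. It is a polynomial in $\xi$ with $E_x(0)=1$. It depends only on the samples in the cell of $x$.

Let $\varphi$ be an even Schwartz probability density with $\varphi^*$ supported in $[-1,1]$, and let $\Phi$ be its distribution function. The estimator is
$$\hat F(t)=\int_UZ_t(x)\,dx,\qquad Z_t(x)=\frac12-\frac1{2\pi}\int\varphi^*(\xi/\omega)\,\frac{\operatorname{Im}\big(e^{-\mathrm i\xi t}E_x(\xi)\big)}{\xi}\,d\xi.\tag{10}$$

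*Proposition 2:* Suppose only that the noise has mean zero and variance at most $\sigma^2$. For $g\in\Sigma(\beta)$, the estimator (10) satisfies
$$\mathbb E\|\hat F-Tg\|\le CB/k+Ce^{C_1k}\,V(g,h),$$
where $C$ and $C_1$ depend only on $m$, $\beta$ and $\sigma$.

*Proof:* Let $\xi$ be complex with $|\xi|\le2\omega$. For $|z|\le z_0$, (7) and (9) give $\mathbb EE_x(\xi,z)=e^{\mathrm i\xi g_z(x)}$ and
$$\|e^{-\mathrm i\xi g(x)}E_x(\xi,z)\|_{\mathbb P}\le\exp\big(C\omega B+C\omega^2/(nh^m)\big)\le e^{Ck}.$$
Put $\Delta(\xi)=e^{-\mathrm i\xi g(x)}E_x(\xi)-1$. Cauchy's estimates on $|z|=z_0$ give
$$\|\Delta(\xi)\|_{\mathbb P}\le1+\sum_{l\le k}z_0^{-l}e^{Ck}\le e^{C_1k}.$$

The mean $\mathbb E\Delta(\xi)$ is the error at $z=1$ of the degree-$k$ Taylor polynomial of $z\mapsto e^{\mathrm i\xi(g_z(x)-g(x))}$. By (9), this function is bounded by $e^{C\kappa k}$ on the larger disc $|z|\le z_1$. Hence
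$$|\mathbb E\Delta(\xi)|\le\sum_{l>k}z_1^{-l}e^{C\kappa k}\le C,$$
once $\kappa$ is fixed small enough.

If $E_x(\xi)$ is replaced by $e^{\mathrm i\xi g(x)}$ in (10), Fourier inversion gives $\Phi(\omega(t-g(x)))$. Thus
$$Z_t(x)-\Phi\big(\omega(t-g(x))\big)=-\frac1{2\pi}\operatorname{Im}\int_{-1}^1\varphi^*(v)\,e^{\mathrm i\omega v(g(x)-t)}\,\frac{\Delta(\omega v)}v\,dv.$$
Since $\Delta(0)=0$, the function $\Delta(\omega v)/v$ is entire. By Cauchy's estimates on $|v|=2$, this function and its first two derivatives obey the above bounds on $[-1,1]$, up to a constant factor. Integrating by parts twice, and using the rapid decay of $\varphi$, we obtain
$$\big|\mathbb EZ_t(x)-\mathbf 1_{\{g(x)\le t\}}\big|\le\frac C{(1+\omega|t-g(x)|)^2},\qquad \big(\operatorname{Var}Z_t(x)\big)^{1/2}\le\frac{Ce^{C_1k}}{(1+\omega|t-g(x)|)^2}.$$

The first bound shows that the integrated bias is at most $C/\omega\le CB/k$. For the second, $\omega\ge\kappa/B$ implies
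$$\int_I\frac{dx}{(1+\omega|t-g(x)|)^2}\le C\sum_{l\in\mathbb Z}\frac{v_I(t+lB)}{(1+|l|)^2}.$$
The cells contribute independently to $\hat F(t)$. Minkowski's inequality and translation invariance in $t$ therefore give
$$\int\big(\operatorname{Var}\hat F(t)\big)^{1/2}dt\le Ce^{C_1k}V(g,h).\qquad■$$

### C. A lower bound

One construction serves for all four regimes. Let $H$ and $h\le H/2$ be dyadic, and let $\gamma$ be given by Lemma 2. Let $k\ge2$ and $J\ge1$ be integers, and let $w>0$. In this subsection we put
$$B=Jw,\qquad \tau=w/\sqrt k,\qquad N=nh^m,\qquad M=(H/2h)^m.$$
Thus $M$ is the number of cells of side $h$ in a plateau, and $N$ is the expected number of samples in a cell.

*Proposition 3:* Let $f$ be regular of order $\alpha$. There is $c_0>0$ such that $\bar R_n\ge cw/k$ whenever the following conditions hold.

(a) $B\le c_0h^\beta$, $\ 6B\le\gamma$, $\ B\log(1/\tau)\le1$ and $M\ge100J^2$.

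(b) Either $NB^2\le c_0$, or $J=1$ and $NB^2\le c_0k$.

(c) $MJ^{-2}\big(N\tau^{2r}+J^{-2k}e^{-k}\big)\le c_0$.

*Proof:* We define a prior, bound the information in one cell, and then apply Assouad's method [21]. We take $c_0\le1/6$.

*Step 1: the prior.* Take $g_0$ and its plateaus $P$ from Lemma 2, and divide each plateau into $M$ cells $I$. Fix a smooth $\pi:U\to[0,1]$, supported in the interior of $U$, that equals $1$ on a set of measure at least $0.9$. Let $\pi_I$ be its copy rescaled to $I$. We consider the signals
$$g=g_0+\sum_I\theta_I\pi_I,\qquad|\theta_I|\le3B.$$
By (a), they belong to $\Sigma(\beta)$ if $c_0$ is small.

Let $\varepsilon_1,\dots,\varepsilon_k$ be independent fair signs with sum $S$. For $0\le j<J$, put $t_j=3jw$. Let $\nu_j^\pm$ be the law of $t_j+wS/k$ given $\prod_l\varepsilon_l=\pm1$.

The signed measure $\nu_j=(\nu_j^+-\nu_j^-)/2$ is a $k$th finite difference, so it annihilates polynomials of degree less than $k$. Its total variation measure $|\nu_j|$ is the unconditional law of $t_j+wS/k$.

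Draw an independent fair sign $e(P,j)$ for every pair $(P,j)$. Given these signs, let the $\theta_I$ be independent, with law
$$\frac12\delta_0+\frac1{2J}\sum_j\nu_j^{e(P,j)}\qquad\text{for } I\subset P.$$

*Step 2: one cell.* Rescale a cell $I\subset P$ to $U$ and subtract $v_P$ from its observations. When $\theta_I=0$, its data form a Poisson process with intensity $\mu=N\,dx\,f(y)\,dy$. The likelihood ratio for $\theta_I=\theta$ is $L(u_\theta)$, where
$$u_\theta(x,y)=\frac{f(y-\theta\pi(x))}{f(y)}-1.$$
Fix $j$. We approximate $u_\theta$ by the following polynomial in $\theta$:
$$q_\theta(x,y)=\frac1{f(y)}\sum_{0\le l\le r}\frac{\big((t_j-\theta)\pi(x)\big)^l}{l!}\,f_\tau^{(l)}\big(y-t_j\pi(x)\big)-1.$$
Lemma 3 and Taylor's formula give, for real $\theta$ with $|\theta-t_j|\le w$,
$$\|u_\theta-q_\theta\|_\mu\le C\sqrt N\,\tau^r\big(1+|\theta-t_j|/\tau\big)^{r+1}.\tag{11}$$
Since $r>1$, they also give
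$$\|u_\theta\|_\mu,\ \|q_\theta\|_\mu\le C\sqrt N\,\big(\tau+t_j+|\theta-t_j|\big).\tag{12}$$
For $q_\theta$, (12) holds for all complex $\theta$ with $|\theta-t_j|\le2B$. If $r$ is an integer, then $r\ge2$, and the condition $B\log(1/\tau)\le1$ absorbs the logarithm in the term $l=r$.

By (b), $N\tau^2\le c_0$ and $Nt_j^2\le9c_0$. Under $|\nu_j|$ we have $|\theta-t_j|=\tau|S|/\sqrt k$. Lemma 4, (11) and (12) therefore yield
$$\int\|L(u_\theta)-L(q_\theta)\|_{\mathbb P}\,d|\nu_j|(\theta)\le C\sqrt N\,\tau^r\,\mathbb E\Big[\Big(1+\frac{|S|}{\sqrt k}\Big)^{r+1}e^{Cc_0S^2/k}\Big]\le C\sqrt N\,\tau^r.$$
The last step holds for small $c_0$, because $\mathbb P(|S|>u\sqrt k)\le2e^{-u^2/2}$.

The function $\theta\mapsto L(q_\theta)$ is entire. By (12), (b) and Lemma 4, its norm on the disc $|\theta-t_j|\le2B$ is at most $e^{Cc_0k}$. The measure $\nu_j$ removes the first $k$ terms of its Taylor series at $t_j$, and is supported where $|\theta-t_j|\le w$. Hence, for small $c_0$,
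$$\Big\|\int L(q_\theta)\,d\nu_j(\theta)\Big\|_{\mathbb P}\le e^{Cc_0k}\sum_{l\ge k}(2J)^{-l}\le2J^{-k}e^{-k/2}.$$

Now flip $e(P,j)$, keeping all other signs fixed. The mixture density of the data in the cell changes by $\pm J^{-1}\int L(u_\theta)\,d\nu_j$. Both mixture densities are at least $1/2$, because of the atom at $\theta=0$. Their $\chi^2$ divergence is thus at most
$$CJ^{-2}\big(N\tau^{2r}+J^{-2k}e^{-k}\big).$$
The flip affects only the $M$ independent cells of $P$. By (c), additivity of the Kullback–Leibler divergence and Pinsker's inequality, it changes the law of the whole sample by at most $1/2$ in total variation, provided $c_0$ is small.

*Step 3: the loss.* The atoms of $\nu_j^+$ and $\nu_j^-$ alternate, with spacing $2w/k$. Let $\phi_j$ be the zigzag function with slopes $\pm1$ that equals $\pm w/k$ on the atoms of $\nu_j^\pm$ and vanishes for $|t-t_j|\ge w+w/k$.

By (a), the functions $\phi_j(\cdot-v_P)$ have supports with disjoint interiors, contained in $[-1,1]$. Put
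$$\Lambda_{P,j}(F)=-\int\phi_j'(t-v_P)F(t)\,dt.$$
Then
$$\|\hat F-Tg\|\ge\sum_{P,j}\big|\Lambda_{P,j}(\hat F)-\Lambda_{P,j}(Tg)\big|.\tag{13}$$
The other plateaus do not contribute to $\Lambda_{P,j}(Tg)=\int_U\phi_j(g(x)-v_P)\,dx$. Up to a nonrandom constant, this quantity therefore equals
$$h^m\sum_{I\subset P}\int_U\phi_j\big(\theta_I\pi(x)\big)\,dx.$$
Given the signs, its standard deviation is at most $\sqrt M\,h^mw/k$. By (a), this is at most $0.1D$, where $D=Mh^mw/(Jk)$.

Changing $e(P,j)$ from $-$ to $+$ raises its conditional mean by
$$\frac{Mh^m}{J}\int_U\int\phi_j(\theta\pi(x))\,d\nu_j(\theta)\,dx\ge(0.9-0.1)D.$$
Here the inner integral equals $w/k$ where $\pi=1$, and is at least $-w/k$ elsewhere.

By Step 2 and the two-point testing inequality, every estimator of this conditional mean has average absolute error at least $0.8D/4=0.2D$. Subtracting the standard deviation, each term of (13) has Bayes risk at least $0.1D$. There are $J$ terms for each plateau, and the plateaus have total measure at least $4^{-m}$. The Bayes risk is thus at least $0.1\cdot4^{-m}w/k$. ■

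### D. The minimax rate

*Theorem 1:* Let $m\ge1$ and $\beta>0$, and let the noise density in (1) be regular of order $\alpha\in(3/2,\infty]$. With $\rho_n$ as in (2), for all sufficiently large $n$,
$$c\rho_n\le R_n\le C\rho_n.$$
Moreover, the upper bounds in the last three lines of (2) hold for every centered noise of variance at most $\sigma^2$, with estimators and constants that depend only on $m$, $\beta$ and $\sigma$. In this form, the second line holds for all $\beta<m$.

*Proof:* By (6), it suffices to consider Poisson samples.

*Upper bounds.* Choose $2^{-a}\asymp n^{-1/(2\beta+m)}$, and let $\tilde g(x)$ be $n^{-1}\sum_iK_a(x,X_i)Y_i$, clipped to $[-1,1]$. Before clipping, its bias is $O(2^{-a\beta})$ and its variance is $O(2^{am}/n)$. Hence $\mathbb E\|\tilde g-g\|_1\le CA_n$. Since $\|T\tilde g-Tg\|\le\|\tilde g-g\|_1$, this proves the fourth line.

Let $\beta<\beta_*$. Split the sample at random into two independent Poisson samples of mean size $n/2$, and compute $\tilde g$ from the first. Apply Proposition 1 to the second, with
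$$A=A_n,\qquad\delta=(A_n/n)^{1/(2\alpha+1)}.$$
The condition $\beta<\beta_*$ says exactly that $nA_n^{2\alpha}$ is a positive power of $n$, so $\delta/A\to0$. Both terms of the bound are $O(\delta)$ in expectation, which proves the first line.

For $\beta<m$, apply Proposition 2 with $k=\lceil c\log n\rceil$. For $\beta=m\ge2$, apply it with $k=\lceil c\log\log n\rceil$. In both cases, Lemma 1 gives $e^{C_1k}V\le CB/k$ if $c$ is small enough. The risk is therefore at most
$$CB/k\asymp A_n\,k^{-(\beta+m)/(2\beta+m)}.\tag{14}$$
This proves the second and third lines.

*Lower bound for $\beta<\beta_*$.* We apply Proposition 3. Here and below, $B$ and $\tau$ are powers of $n$ up to logarithmic factors, so $B\log(1/\tau)\to0$.

Take $h\asymp n^{-1/(2\beta+m)}$ and $B=c_1A_n$, with $c_1$ small enough for (b) and the first condition in (a). Choose $H^m\asymp A_n$ with $\gamma\ge6B$. Then $M\asymp nA_n^3$ and $MN\asymp nA_n$. Put
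$$J=\big\lceil C_2(nA_n^{2\alpha})^{1/(2\alpha+1)}\big\rceil,\qquad w=B/J.$$
The number $J$ grows like a power of $n$, and $J^{2\alpha+1}=O(M)$ because $2\alpha>3$. So $M\ge100J^2$ for large $n$. Next,
$$MJ^{-2}N\tau^{2r}\le C\,nA_n^{2\alpha}J^{-2\alpha-1}\le C\,C_2^{-2\alpha-1},$$
which is at most $c_0/2$ for large $C_2$. Finally, $MJ^{-2k}\to0$ for a large fixed $k$. Thus (c) holds, and
$$\bar R_n\ge cw/k\asymp(A_n/n)^{1/(2\alpha+1)}.$$

*The remaining lower bounds.* Take $J=1$, $h\asymp(k/n)^{1/(2\beta+m)}$ and $w=B=c_1h^\beta$. For small $c_1$, (b) and the first condition in (a) hold. The conclusion of Proposition 3 then matches (14). It remains to choose $k$ and $H$.

If $\beta_*\le\beta<m$, take $k=\lceil\log n\rceil$ and $H^m\asymp B$ with $\gamma\ge6B$. When $\alpha=\infty$, use a finite exponent for which $\beta_*\le\beta$. We have $M\asymp h^{\beta-m}\to\infty$ and $Me^{-k}\to0$. The inequality $\beta\ge\beta_*$ gives $B^{2\alpha}\le Ck/n$, so
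$$MN\tau^{2r}\asymp nB^{2\alpha}k^{-r}\le Ck^{1-r}\to0.$$
This includes the boundary case $\beta=\beta_*$.

If $\beta=m\ge2$, take $k=\lceil3m\log\log n\rceil$ and $H\asymp h\log^2n$. Then $\gamma\asymp h^m(\log n)^{m-1}$ exceeds $6B$ for large $n$. Also $M\asymp(\log n)^{2m}$, so $Me^{-k}\to0$.

If $\beta>m$ or $\beta=m=1$, take $H=256h$, so that $M=128^m$. Choose a fixed $k\ge2$ with $Me^{-k}\le c_0/2$, and decrease $c_1$ so that $6B\le\gamma$.

In these last two cases, $MN\tau^{2r}\le c_0M\tau^{2r-2}\to0$. Conditions (a)–(c) therefore hold in every case. ■

*Remark 1:* Suppose that the noise is known only to be centered, with variance at most $\sigma^2$. This class contains a Gaussian law, so by Theorem 1 its minimax rate is (2) with $\beta_*=0$. Knowing a regular noise density thus improves the rate exactly when $\beta<\beta_*$.

*Remark 2:* The estimators can be made strongly consistent. Recompute them only when $n$ is a power of $2$. By Markov's inequality and the Borel–Cantelli lemma, the error is then $o(\rho_n\log^2n)$ almost surely.

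*Remark 3:* Random sampling points are needed for small $\beta$. Given any $n$ fixed points, divide $U$ into between $2n$ and $Cn$ equal cubes and place a bump in each empty one, as in the classical lower bound for quadrature. This gives a nonnegative $g\in\Sigma(\beta)$ that vanishes at all the points and has $\|Tg-T0\|\ge cn^{-\beta/m}$. For finite $\alpha$ and small $\beta$, this is larger in order than the first line of (2).

*Remark 4:* Theorem 1 does not address adaptation to $\beta$ or sharp constants. Its lower bounds do not cover densities with $\alpha\le3/2$ or densities that vanish, such as the uniform and exponential ones.

## V. A Signal Registration Application

Let $s$ be a known template on a domain $\mathcal D$ of finite positive measure. Let $Ts$ be its distribution function under normalized Lebesgue measure, and assume that $Ts$ is continuous. Consider the following problem.

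> Let $Q$ be an unknown nondecreasing function. Let $\mathcal A:U\to\mathcal D$ be an unknown map that carries $\lambda$ to normalized Lebesgue measure on $\mathcal D$. Given $n$ samples (1) of $g=Q\circ s\circ\mathcal A$, *estimate $Q$.*

Affine bijections are admissible, and so are incompressible deformations. The error of an estimate $\hat Q$ is measured on the amplitudes that occur in the template, by $\int|\hat Q-Q|\,d(Ts)$.

*Corollary 1:* Suppose that $g\in\Sigma(\beta)$ and that the noise is regular of order $\alpha$. Let $\hat F$ be the estimator of Theorem 1, turned into a distribution function on $[-1,1]$, and let $\hat F^{-1}$ be its quantile function. Then $\hat Q=\hat F^{-1}\circ Ts$ satisfies
$$\mathbb E\int|\hat Q-Q|\,d(Ts)\le C\rho_n,$$
uniformly over such $s$, $Q$ and $\mathcal A$. For the template $s(u)=u$ on $[0,1]$, no estimator has a better rate uniformly over all admissible pairs $(Q,\mathcal A)$ with $g\in\Sigma(\beta)$.

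*Proof:* The function $Q\circ(Ts)^{-1}$ is nondecreasing on $(0,1)$ and has distribution $Tg$. It therefore equals $(Tg)^{-1}$ almost everywhere. Since $Ts$ is continuous, a change of variables gives
$$\int|\hat Q-Q|\,d(Ts)=\int_0^1\big|\hat F^{-1}(u)-(Tg)^{-1}(u)\big|\,du=\|\hat F-Tg\|.$$
The upper bound follows from Theorem 1.

For the converse, Ryff's theorem [22] states that every bounded measurable $g$ on $U$ equals $(Tg)^{-1}\circ\mathcal A$ almost everywhere, for some measure-preserving $\mathcal A:U\to[0,1]$. So every $g\in\Sigma(\beta)$ occurs in the problem. Given any $\hat Q$, the distribution of $\hat Q(u)$ for uniform $u$ estimates $Tg$ with error at most $\int_0^1|\hat Q-Q|\,du$. The lower bound of Theorem 1 applies. ■

Thus the separation of radiometry from geometry proposed in [1] can be carried out at a polynomial rate for Hölder observations, even in Gaussian noise, and without estimating $\mathcal A$. The optimality statement concerns unrestricted measure-preserving deformations. When $\mathcal A$ is known to be affine, that parametric structure may permit faster rates.
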